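# IMAGE DENOISING NEAR CURVED EDGES: A SHARP QUADRATIC DIRICHLET THEOREM IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 62G05, 11J54; Secondary 62G20, 11D79.

*Key words and phrases.* Edge, grid, pointwise estimation, minimax rate, small fractional parts, quadratic congruence.

**Abstract.** We ask how close to a curved edge a pixel of a noisy black-and-white image can still be classified. For locally straight edges the answer rests on Dirichlet's approximation theorem. We prove its counterpart of second order. If $m$ exceeds an absolute constant, every real quadratic polynomial in $m$ variables without constant term comes within $O(X^{-2})$ of an integer at some nonzero integer point of norm at most $X$. This order is best possible. It follows that quadratic congruences without constant term, in that many variables and to any modulus $q$, have nonzero solutions of size $O(\sqrt q)$. We deduce the exact minimax resolution at a pixel, in sufficiently high dimension, for quadratic edges on an equidistant grid. We also obtain it for edges of known smoothness $2<\gamma\le3$ on grids with horizontal step $\delta$ and vertical step $\delta^a$, $4/\gamma\le a<\gamma$.

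## 1. Introduction

The accuracy with which an edge can be recovered from noisy data depends strongly on the design. For an edge of smoothness $\gamma$ in dimension $d$, a random design of $n$ points gives the accuracy $(\log n/n)^{\gamma/(\gamma+d-1)}$. On a regular grid the uniform accuracy cannot be better than the grid step, see Korostelev and Tsybakov (1993). Hall and Raimondo (1997, 1998) showed that the local accuracy on a grid is governed by the arithmetic of the slope.

Spokoiny (1997) observed that the grid step is no obstacle if the image is estimated only at grid points; see also Polzehl and Spokoiny (2003). For $d=2$ and $1<\gamma\le2$, a pixel can be classified at distance $n^{-\gamma/(\gamma+1)}$ from the edge, up to a logarithmic factor. The reason is Dirichlet's theorem: a line through one grid point passes very close to other grid points. Smoother edges were left open there. They call for curved windows, and hence for a version of Dirichlet's theorem for quadratic polynomials.

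Finding such a version is an old problem. Let $\|\cdot\|$ denote the distance to the nearest integer. One looks for the largest $c$ such that
$$\min_{y\in\mathbb Z^m,\ 0<|y|\le X}\|P(y)\|=O(X^{-c+\varepsilon}) \tag{1.1}$$
for all real quadratic forms $P$. The form $|y|^2/(2X^2)$ shows that $c\le2$. Heilbronn (1948) obtained $c=1/2$ for $m=1$, and Danicic (1958) obtained $c=m/(m+1)$. Schinzel, Schlickewei and Schmidt (1980) found exponents which tend to $2$ as $m\to\infty$. These were refined by Baker and Harman (1982) and Heath-Brown (1991); see also Baker (1986). To our knowledge, $c=2$ has not been reached for any fixed $m$.

The rational case of (1.1) asks for small nonzero solutions of a quadratic congruence modulo $q$. Solutions of size $q^{1/2+\varepsilon}$ are conjectured to exist for $m\ge4$. This is known for special moduli, such as primes (Cochrane, 1991). For general $q$ the published exponents exceed $1/2$, see Heath-Brown (2016).

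We settle both questions for all $m$ above an absolute constant. We prove (1.1) with $c=2$, without the $\varepsilon$, and with an arbitrary linear term added to $P$. The linear term is essential for images, where it represents the slope of the edge.

Our statistical model is
$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n, \tag{1.2}$$
with independent $\mathcal N(0,\sigma^2)$ errors and known $\sigma>0$. Put $m=d-1$ and write points as $(x,t)\in\mathbb R^m\times\mathbb R$. The $X_i$ are the points of the grid $\delta\mathbb Z^m\times\tau\mathbb Z$ in a unit cube containing $[-1/4,1/4]^d$. The pixel of interest is the origin. The image is a boundary fragment,
$$f(x,t)=\mathbf 1\{t\le g(x)\}.$$
For $2<\gamma\le3$ and $L\ge0$, the class $\Sigma(\gamma,L)$ consists of the functions $g$ on the base of the cube with
$$|\nabla g|\le1,\qquad |\nabla^2g|\le1,\qquad |\nabla^2g(x)-\nabla^2g(x')|\le L|x-x'|^{\gamma-2}.$$
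Matrices are measured in the operator norm. The value $L=0$ corresponds to quadratic edges.

In high dimension we find the minimax resolution exactly, provided that it is finer than $\tau$ and that the edge can bend by a vertical step within the optimal window. Up to a logarithm, it equals the random design rate for a *three-dimensional* image with $1/(\delta^2\tau)$ points. The remaining $d-3$ axes do not improve it.

Section 2 describes the estimator. Section 3 states the Diophantine theorem and derives its statistical consequences. Section 4 proves that theorem, and the Appendix contains the statistical lower bound.

## 2. Estimation procedure

Fix a bandwidth $h$ and a margin $\rho>0$. Set
$$b=Lh^\gamma,\qquad \nu=\tfrac12(m+1)(m+2),\qquad K=\lceil8\sigma^2(2\nu+3)\log n\rceil .$$
A *candidate* is a polynomial $p$ of degree at most two on $\mathbb R^m$ with $|\nabla p(0)|\le1$ and $|\nabla^2p|\le1$. Two candidates define the curved window
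$$U(p,p')=\{X_i=(x,t):\ |x|\le h,\ \ p(x)+b<t\le p'(x)-b\}.$$
A window with at least $K$ points is called *black* if the mean of its observations is at least $1/2$, and *white* otherwise. Smaller windows receive no colour.

We reject $p$ if, for some candidate $p'$, the window $U(p,p')$ is black or the window $U(p',p)$ is white. The estimator is
$$\hat f(0)=\mathbf 1\{\text{some non-rejected candidate has }p(0)\ge\rho\}. \tag{2.1}$$

## 3. Main results

We first check that the true edge survives the tests.

**Proposition 3.1.** *Let $g\in\Sigma(\gamma,L)$ and let $p_g$ be its Taylor polynomial of order two at $0$. For $n\ge n_0(m)$, the probability that $p_g$ is rejected is at most $n^{-2}$.*

*Proof.* We have $|g-p_g|\le b$ for $|x|\le h$. Hence $f=0$ on every $U(p_g,p')$ and $f=1$ on every $U(p',p_g)$. So rejection requires the mean of the errors over some coloured window to be at least $1/2$ in modulus. For one window this has probability at most $2e^{-K/(8\sigma^2)}$. Subgraphs of polynomials of degree at most two form a class of Vapnik–Chervonenkis dimension $\nu$. Thus there are at most $(n+1)^{2\nu}$ windows, and the union bound completes the proof. □

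To exclude wrong candidates, we must find design points in very thin curved windows. The following theorem, which is our main result, provides them.

**Theorem 3.1.** *There is an absolute constant $m_0$ such that for each $m\ge m_0$ the following holds with some $C=C(m)\geq 1$. Let $P$ and $\Pi$ be real polynomials of degree at most two on $\mathbb R^m$ with $P(0)=0$ and $\Pi(0)=1$. Then for all $H\ge1$ and $K\ge1$ there are at least $K$ nonzero points $y\in\mathbb Z^m$ with*
$$|y|\le CK^{1/m}H^{1/2},\qquad \|P(y)\|\le1/H,\qquad|\Pi(y)|\ge1/C .$$

The choice $\Pi\equiv1$, $K=1$ gives the statements announced in the introduction.

**Corollary 3.1.** *Let $m\ge m_0$, $\deg P\le2$ and $P(0)=0$.*

*(i) For each $X\ge1$ there is $y\in\mathbb Z^m$ with $0<|y|\le X$ and $\|P(y)\|\le C^2X^{-2}$.*

*(ii) If $P$ has integer coefficients, then for each $q\ge1$ the congruence $P(y)\equiv0\pmod q$ has a solution with $0<|y|\le C\sqrt{2q}$.*

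For (ii), apply the theorem to $P/q$ with $H=2q$. Multiples of $|y|^2$ show that both bounds have the best possible order.

We return to the estimator.

**Theorem 3.2.** *Let $m\ge m_0$, $n\ge n_0(m)$, $\tau\le1/16$ and $C(2K)^{1/m}\delta\le h\le1/16$, with $K$ from Section 2. Take*
$$\rho=2C^3(2K)^{2/m}\,\tau\,(\delta/h)^2+2CLh^\gamma .$$
*Then $\mathbf P_g\big(\hat f(0)\ne f(0)\big)\le n^{-2}$ for every $g\in\Sigma(\gamma,L)$ with $|g(0)|\ge\rho$.*

*Proof.* By Proposition 3.1, it suffices to show that two candidates with $p_0(0)\le-\rho$ and $p_1(0)\ge\rho$ are never both accepted. Put
$$\Pi=\frac{p_1-p_0}{p_1(0)-p_0(0)},\qquad F=p_0-p_0(0)\Pi .$$
Then $\Pi(0)=1$, $F(0)=0$ and $p_j=F+p_j(0)\Pi$ for $j=0,1$. Also $F$ is a convex combination of $p_0$ and $p_1$, so $|F(x)|\le2h$ for $|x|\le h$.

Apply Theorem 3.1 to $F(\delta y)/\tau$ and $\Pi(\delta y)$, with $2K$ in place of $K$ and with $H=(h/\delta)^2C^{-2}(2K)^{-2/m}$. Note that $\rho=2C(\tau/H+b)$. We obtain $2K$ grid points $(x,t)$ with $|x|\le h$ and
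$$|t-F(x)|+b\le\tau/H+b<\rho\,|\Pi(x)| .$$
They all lie in the cube. Such a point belongs to $U(p_0,p_1)$ if $\Pi(x)>0$, and to $U(p_1,p_0)$ if $\Pi(x)<0$. So one of these windows is coloured, and either colour rejects one of the two candidates. □

### 3.1. Rate-optimality

Let $\rho_n^*$ be the infimum of those $\rho$ for which some estimator of $f(0)$ errs with probability at most $n^{-2}$ for all $g\in\Sigma(\gamma,L)$ with $|g(0)|\ge\rho$. Define
$$\varepsilon_n=\tau\delta^2(\log n)^{2/m},\qquad h_n=\min\big\{1,(\varepsilon_n/L)^{1/(\gamma+2)}\big\},$$
with $h_n=1$ if $L=0$, and
$$\psi_n=\varepsilon_nh_n^{-2}=\max\big\{\varepsilon_n,\ L^{2/(\gamma+2)}\varepsilon_n^{\gamma/(\gamma+2)}\big\}.$$

**Theorem 3.3.** *Fix $d>m_0$, $\gamma\in(2,3]$ and $\sigma$. Let $\delta,\tau\to0$, and allow $L$ to depend on $n$. If $\psi_n=o(\tau)$, then $\rho_n^*=O(\psi_n)$. If in addition $\tau=O(h_n^2)$, then*
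$$\rho_n^*\asymp\psi_n .$$

The upper bound is Theorem 3.2 with $h=h_n/16$. The lower bound, which holds in every dimension, is proved in the Appendix.

### 3.2. The case of an equidistant design

Let $\tau=\delta\asymp n^{-1/d}$ and $d>m_0$. For quadratic edges Theorem 3.3 gives
$$\rho_n^*\asymp\delta^3(\log n)^{2/(d-1)} .$$
Up to the logarithm, the resolution is the cube of the grid step. More generally, the theorem is sharp on this grid whenever $L=O(\delta^{(4-\gamma)/2})$.

### 3.3. The case of a finer vertical step

Let $L>0$ be fixed, $d>m_0$ and $\tau=\delta^a$. Both conditions of Theorem 3.3 hold for $4/\gamma\le a<\gamma$, and then
$$\rho_n^*\asymp\big(\tau\delta^2(\log n)^{2/(d-1)}\big)^{\gamma/(\gamma+2)} .$$

**Discussion 3.1.** The proof gives a very large $m_0$, so our upper bounds say nothing about $d=2$ or $d=3$. We do not claim optimality when $\tau/h_n^2\to\infty$, which includes the equidistant grid with a fixed $L>0$. The estimator uses $\gamma$ and $L$, and we have not tried to make it fast.

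**Discussion 3.2.** Polynomials of degree four meet a classical obstacle in every dimension. For $P=\alpha|y|^4$, the bound $X^{-2+\varepsilon}$ would give $\min_{1\le u\le U}\|\alpha u^2\|=O(U^{-1+\varepsilon})$. This is the long-standing conjectural improvement of Heilbronn's theorem.

## 4. Proof of Theorem 3.1

If Fourier analysis does not produce solutions, some exponential sum is large. The problem then reduces to a congruence together with a real inequality. This dichotomy goes back to Birch and Davenport (1958), and Schinzel, Schlickewei and Schmidt (1980) use it as well. Each such reduction has a cost. We show that *many* large sums give a reduction whose gain exceeds its cost. For a nearly optimal reduction, large sums must therefore be rare, and solutions can be counted.

Lemma 4.1 follows the treatment of quadratic sums by Davenport (1958). Differences of large frequencies were exploited by Bentkus and Götze (1999). Maynard (2021) used an abundance of large frequencies in an increment argument for a different problem on fractional parts.

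### 4.1. Frames and models

The notation of this section is independent of Sections 1 and 2. We write $A\lesssim B$ or $A=O(B)$ with constants depending only on $m$, and $e(u)=e^{2\pi iu}$. The Euclidean ball of radius $r$ about $0$ is $\mathcal B_r$.

A *quadratic* is a real polynomial $F$ of degree at most two with $F(0)=0$. Its homogeneous parts are $F^{(1)}$ and $F^{(2)}$, and its bilinear form is
$$F[u,v]=F(u+v)-F(u)-F(v).$$
If $F$ is integer-valued on a lattice, so is this form. If $|F|\le T$ on a symmetric convex body $E$, then $|F^{(1)}|,|F^{(2)}|\le T$ on $E$, and $|F[u,v]|\le4T$ for $u,v\in E$.

Fix
$$R=1000,\qquad\eta=1/(20R).$$
Besides standard geometry of numbers (Cassels, 1959), we use one published result.

**Theorem** (Schinzel, Schlickewei and Schmidt, 1980). *There is $k_0=k_0(\eta)$ such that for all sufficiently large $Y$ and every real quadratic form $\Psi$ in $k_0$ variables, some $y\in\mathbb Z^{k_0}$ satisfies $0<|y|_\infty\le Y$ and $\|\Psi(y)\|\le Y^{-2+\eta}$.*

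Choose $m_0$ so that $m\ge m_0$ implies
$$m>4R/\eta,\qquad\lfloor m/(2k_0)\rfloor>6/\eta. \tag{4.1}$$

Fix $P,\Pi,H$. Call $x\in\mathbb Z^m$ *good* if $x\ne0$, $\|P(x)\|\le1/H$ and $|\Pi(x)|\ge c$, where $c=c(m)>0$ is small enough. Put $X=(W_0H)^{1/2}$. The large constant $W_0=W_0(m)$ is chosen last, and no implied constant depends on it.

**Proposition 4.1.** *For some $r\in[1,X]$, the ball $\mathcal B_r$ contains at least $r^2$ good points.*

A *frame* in $\mathcal B_r$ is a pair $(\Gamma,E)$, where $\Gamma\subset\mathbb Z^m$ is a sublattice of finite index and $E\subset\mathcal B_r$ is a symmetric convex body. Its *size* and *deficiency* are
$$N=\operatorname{vol}E/\det\Gamma,\qquad I=\operatorname{vol}\mathcal B_r/N\ge1 .$$
A subframe has $\Gamma'\subset\Gamma$ and $E'\subset E$, and its relative size is $N'/N$. We need three facts.

**(F1)** By Minkowski's second theorem, there are independent $v_1,\dots,v_m\in\Gamma$ and numbers $\ell_1\ge\dots\ge\ell_m>0$ with $\ell_iv_i\in E$ and $\prod\ell_i\asymp N$. Each $\ell_i$ is at most $r$, and therefore
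$$\ell_m\gtrsim r/I,\qquad\ell_i\gtrsim rI^{-2/m}\quad\text{for }i\le\lceil m/2\rceil .$$

**(F2)** The intersection of two subframes of relative sizes $\beta_1,\beta_2$ has relative size $\gtrsim\beta_1\beta_2$. Indeed, the index is submultiplicative. Also, by the Brunn–Minkowski inequality,
$$\operatorname{vol}E_1\operatorname{vol}E_2=\int\operatorname{vol}(E_1\cap(E_2+z))\,dz\le\operatorname{vol}(2E)\operatorname{vol}(E_1\cap E_2).$$

**(F3)** Suppose a linear form is bounded in modulus by $T$ on $E$, and $0<\beta\le1$. Then the part of $E$ where it is bounded by $\beta T$ has volume $\gtrsim\beta\operatorname{vol}E$.

A *model* consists of a radius $r\le X$, a frame $(\Gamma,E)$ in $\mathcal B_r$, an integer $M\ge1$, a number $V\ge1$ and two quadratics $Z,\Delta$. We require that $Z$ be integer-valued on $\Gamma$, that $|\Delta|\le V$ on $E$, and that
$$x\in\Gamma\cap E,\quad Z(x)\equiv0\ (\mathrm{mod}\ M),\quad|\Delta(x)|\le1\quad\Longrightarrow\quad\|P(x)\|\le1/H. \tag{4.2}$$
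The *slack* and the *merit* of the model are
$$W=\frac{r^2}{MV},\qquad\mu=WI^{-1/R}.$$

Let $F$ be a quadratic and $T\ge1$. We say that $(F,T)$ *controls* $P$ on a frame if, for $x\in\Gamma\cap E$, the inequality $\|F(x)\|\le1/T$ implies $\|P(x)\|\le1/H$. Suppose that this holds, and that for some integer $s\ge1$ and some subframe $(\Gamma',E')$ we have
$$sF=Z+D,\qquad Z(\Gamma')\subset\mathbb Z,\qquad|D|\le\varepsilon\ \text{ on }E',$$
with quadratics $Z,D$. Then $M=s$ and $\Delta=TD/s$ define a model on that subframe, with
$$MV=\max\{s,\varepsilon T\}. \tag{4.3}$$

### 4.2. Large exponential sums

Call a frame *regular* if $E$ is an ellipsoid, $I\le r^{1/2}$, and $r$ exceeds a large constant. For such a frame we use linear coordinates in which $E$ is the unit ball. In these coordinates, nonzero vectors of $\Gamma$ have length at least $1/r$. By (F1), nonzero vectors of the dual lattice $\Gamma^*$ have length $\gtrsim r^{1/2}$, and any ball of bounded radius contains $O(N)$ points of $\Gamma$.

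Fix a smooth function $0\le w_0\le1$ which is supported in the unit ball and equals $1$ on the ball of radius $1/2$. A *bump* is a function $w_0((\cdot-x^*)/\theta)$ with $\theta\gtrsim1$ and with support in the unit ball. Let $w$ be a bump on $E$ and $\varphi$ a bump on $[-1,1]$. Put
$$S(F)=N^{-1}\sum_{x\in\Gamma}w(x)e(F(x)).$$
Poisson summation gives, for $T\ge1$,
$$\mathcal N:=\sum_{x\in\Gamma}w(x)\sum_{j\in\mathbb Z}\varphi\big(T(F(x)-j)\big)=\frac NT\sum_{s\in\mathbb Z}\hat\varphi(s/T)\,S(sF). \tag{4.4}$$
Each $x$ contributes $O(1)$ to $\mathcal N$, and contributes only if $\|F(x)\|\le1/T$.

**Lemma 4.1.** *Let the frame be regular, let $F$ be a quadratic, and let $|S(F)|\ge1/B$ with $B\ge1$. Then there are a subframe $(\Gamma',E')$ of relative size $\gtrsim B^{-7}$ and quadratics $Z,D$ such that*
$$F=Z+D,\qquad Z(\Gamma')\subset\mathbb Z,\qquad|D|\lesssim1\ \text{ on }E'.$$

*Proof.* Write $F[x,y]=\langle Ax,y\rangle$ with a symmetric matrix $A$. Consider the lattice
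$$\Lambda=\{(x,Ax-z):x\in\Gamma,\ z\in\Gamma^*\}\subset\mathbb R^{2m},$$
and let $\Lambda_0$ be the set of its points of norm at most $1/2$. A ball of radius $t\ge1$ contains $O(t^{2m}\#\Lambda_0)$ points of $\Lambda$. Squaring $|S(F)|$ and applying Poisson summation to the inner sum, we get
$$B^{-2}\lesssim N^{-1}\sum_{x\in\Gamma,\,|x|\le2}\ \sum_{z\in\Gamma^*}(1+|Ax-z|)^{-3m}\lesssim N^{-1}\#\Lambda_0 .$$

The symplectic form $\langle x,u'\rangle-\langle x',u\rangle$ is integer-valued on $\Lambda$, so it vanishes on $\Lambda_0$. Hence $\Lambda_0$ spans a space of dimension $k\le m$. Let $(x_i,u_i)$, $i\le k$, attain the successive minima $\lambda_i\le1/2$ of $\Lambda$. The standard count of lattice points in terms of successive minima gives
$$\prod_{i\le k}\lambda_i^{-1}\gtrsim\#\Lambda_0\gtrsim NB^{-2}.$$
Since $\Gamma^*$ has no short vectors, the projection $(x,u)\mapsto x$ is injective on $\Lambda_0$. In particular $x_i\ne0$, and so $\lambda_i\ge1/r$.

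Let $U$ be the span of the $x_i$, and let $j$ be its codimension. The set $U\cap\Gamma\cap E$ has $\gtrsim NB^{-2}$ points. Choose $j$ of the vectors in (F1) which are independent modulo $U$. Their integer combinations yield $\gtrsim r^{j/2}$ disjoint translates of this set inside $(m+1)E$. Therefore $r^{j/2}\lesssim B^2$.

Keep $m-j$ of the $x_i$ which form a basis of $U$. At most $j$ vectors are discarded, so the product of the $\lambda_i^{-1}$ decreases by a factor of at most $r^j\lesssim B^4$. Add the $j$ vectors chosen from (F1), and assign to each the value $\lambda_i=1$. After renumbering we have independent $x_1,\dots,x_m\in\Gamma$ with
$$|x_i|\le\lambda_i\le1,\qquad\prod_{i\le m}\lambda_i^{-1}\gtrsim NB^{-6},\qquad\|F[x_i,x_l]\|\le\lambda_i\lambda_l .$$
The last bound is trivial for two added vectors. Otherwise it follows from $F[x_i,y]\equiv\langle u_i,y\rangle\pmod1$, valid for a retained $x_i$ and all $y\in\Gamma$.

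Shifting the summation variable by a retained $x_i$ gives $S(F)=e(F(x_i))S(F)+O(\lambda_i)$. Hence $\|F(x_i)\|\lesssim B\lambda_i$, which also holds trivially for the added vectors. Now
$$F\Big(\sum_i a_ix_i\Big)=\sum_ia_iF(x_i)+\sum_i\binom{a_i}2F[x_i,x_i]+\sum_{i<l}a_ia_lF[x_i,x_l].$$
Define $Z$ by rounding each coefficient to a nearest integer, and let $\Gamma'$ be generated by the $x_i$. The box $|a_i|\le1/(m\lambda_i)$ lies in $E$ and forms with $\Gamma'$ a frame of size $\gtrsim NB^{-6}$. On this box, $D=F-Z$ satisfies $|D^{(2)}|\lesssim1$ and $|D^{(1)}|\lesssim B$. Apply (F3) to $D^{(1)}$. □

The next lemma is the central step. It turns many large sums into a better model.

**Lemma 4.2.** *There is $B_*=B_*(m)$ with the following property. Let $(F,T)$ control $P$ on a regular frame in $\mathcal B_r$, where $r\le X$ and $T\le r^2$. Let $B\ge\max\{B_*,I\}$. Suppose that an interval of length $T$ contains at least $B^{1/2}$ integers $s$ with $|S(sF)|\ge1/B$. Then there is a model of merit*
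$$\gtrsim B^{1/8}\,(r^2/T)\,I^{-1/R}.$$

*Proof.* Cut the interval into $\lfloor B^{1/4}\rfloor$ equal parts. One part contains at least $B^{1/4}$ of these integers. Let $s_0$ be the smallest and $s_1$ the largest positive difference between them. Then
$$1\le s_0\lesssim s_1B^{-1/4},\qquad s_1\lesssim TB^{-1/4}. \tag{4.5}$$
Apply Lemma 4.1 to the at most four frequencies involved, and intersect the subframes by (F2). We obtain a subframe $(\Gamma',E')$ of relative size $\gtrsim B^{-28}$ with
$$s_jF=Z_j+D_j,\qquad Z_j(\Gamma')\subset\mathbb Z,\qquad|D_j|\lesssim1\ \text{ on }E'\qquad(j=0,1).$$
The quadratic
$$Y=s_1Z_0-s_0Z_1=s_0D_1-s_1D_0$$
is integer-valued on $\Gamma'$. On $E'$ it is $O(s_1)=O(r^2B^{-1/4})$.

Take $v_i,\ell_i$ from (F1) for $(\Gamma',E')$. Call $i$ *wide* if $\ell_i\ge rB^{-1/9}$, and *narrow* otherwise. The deficiency of this frame is $O(B^{29})$. For large $B_*$, there are therefore at most $9\cdot29=261$ narrow indices. This number does not depend on $m$.

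If $i$ and $l$ are wide, the integer $Y[v_i,v_l]$ is $O(B^{2/9-1/4})$, so it is zero. For these indices,
$$|D_0[v_i,v_l]|=\frac{s_0}{s_1}\,|D_1[v_i,v_l]|\lesssim\frac{B^{-1/4}}{\ell_i\ell_l}.$$
For all other pairs we have $|D_0[v_i,v_l]|\lesssim1/(\ell_i\ell_l)$.

Consider the box of points $\sum a_iv_i$ with $|a_i|\le\ell_i/m$ for wide $i$ and $|a_i|\le B^{-1/4}\ell_i/m$ for narrow $i$. It lies in $E'$, and its volume is $\gtrsim B^{-261/4}\operatorname{vol}E'$. On it, $|D_0^{(2)}|\lesssim B^{-1/4}$. By (F3) we obtain the same bound for $D_0^{(1)}$, at the cost of a further factor $B^{-1/4}$ in volume.

The resulting body forms with $\Gamma'$ a subframe of relative size $\gtrsim B^{-94}$. By (4.3) with $s=s_0$, and by (4.5), it carries a model with $MV\lesssim TB^{-1/4}$. Finally, $1/4-94/R>1/8$. □

Call $(F,T)$ *sparse above* $B_0$ if, for every $B\ge B_0$, every interval of length $T$ contains fewer than $B^{1/2}$ integers $s$ with $|S(sF)|\ge1/B$. In that case, sum over dyadic values of $|S(sF)|$ in each such interval and use the rapid decay of $\hat\varphi$. This gives, for $B\ge B_0$ and $y\ge1$,
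$$\sum_{s:\,|S(sF)|<1/B}|\hat\varphi(s/T)S(sF)|\lesssim B^{-1/2},\qquad\sum_{|s|>yT}|\hat\varphi(s/T)S(sF)|\lesssim B_0^{1/2}y^{-R-2}. \tag{4.6}$$

### 4.3. Models with a power of $r$ to spare

Once a fixed power of $r$ has been gained, the earlier exponent $2-\eta$ is sufficient.

**Lemma 4.3.** *Consider a model with $MV\le r^2$ and with $r$ sufficiently large. Put $\ell=r^{1-\eta}$. Let $v_1,\dots,v_{\lceil m/2\rceil}\in\Gamma$ be independent, with $\ell v_i\in E$. Suppose that for some divisor $q$ of $M$, some $V'\ge1$ and all $i,l$,*
$$Z[v_i,v_l]\equiv0\ (\mathrm{mod}\ q),\qquad|\Delta[v_i,v_l]|\lesssim V'\ell^{-2},\qquad MV'/q\le r^{2-10\eta}.$$
*Then $E$ contains at least $r^2$ good points.*

*Proof.* On the lattice generated by the vectors $2v_i$, both $Z^{(1)}$ and $Z^{(2)}/q$ are integer-valued. Fix a prime $p\in[r^2,2r^2]$ and a linear form $\omega:\mathbb Z^m\to\mathbb Z/p\mathbb Z$.

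By (4.1), we can form $k_0$ disjoint groups of the vectors $2v_i$, each with more than $6/\eta$ members. In each group consider the integer combinations with coefficients in $[0,r^\eta]$. They lie in $E$. Classify them by $Z^{(1)}$ modulo $M$, by $\omega$, and by $\Delta^{(1)}$ to within $r^{-2}$. There are $O(MpVr^2)=O(r^6)$ classes, so two combinations fall into the same class. Taking differences gives independent vectors $u_1,\dots,u_{k_0}$ with
$$Z^{(1)}(u_j)\equiv0\ (\mathrm{mod}\ M),\qquad\omega(u_j)=0,\qquad|\Delta^{(1)}(u_j)|\le r^{-2}.$$

Let $x=\sum y_ju_j$ with $|y|_\infty\le r^{1-3\eta}$. Its coefficients with respect to the $v_i$ are $O(\ell r^{-\eta})$. Hence $3x\in E$, $|\Delta^{(2)}(x)|\le V'$ and $|\Delta^{(1)}(x)|\lesssim1/r$. Apply the quoted theorem to the form
$$\Psi(y)=\frac qM\Big(\frac{Z^{(2)}(x)}q+\frac{\Delta^{(2)}(x)}{2V'}\Big).$$
It gives an integer vector $y\ne0$ in this range with $\|\Psi(y)\|\le r^{-2+7\eta}$. The expression in brackets is then within $r^{-3\eta}/V'$ of a multiple of $M/q$. Its first term is an integer, and its second is at most $1/2$ in modulus. Therefore
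$$Z^{(2)}(x)\equiv0\ (\mathrm{mod}\ M),\qquad|\Delta^{(2)}(x)|\le2r^{-3\eta}.$$

Thus $x$, $2x$ and $3x$ all satisfy the hypotheses of (4.2). Since
$$1=\Pi(0)=3\Pi(x)-3\Pi(2x)+\Pi(3x),$$
one of them is good. So the kernel of every $\omega$ contains a good point of $E$. Such a point has Euclidean norm at most $r<p$, so it lies in the kernel of exactly a proportion $1/p$ of all forms $\omega$. Hence there are at least $p$ such points. □

### 4.4. Proof of Proposition 4.1

**Step 1. A first model.** Take $r=X$, $\Gamma=\mathbb Z^m$, $E=\mathcal B_X$, $F=P$ and $T=H$. By equivalence of norms on polynomials of bounded degree, there is a bump $w$ on whose support $|\Pi|\ge1/2$. The term $s=0$ in the sum in (4.4) is $\hat\varphi(0)S(0)\gtrsim1$.

If $(P,H)$ is not sparse above $B_*$, Lemma 4.2 gives a model of merit $\gtrsim W_0$. If it is sparse, use (4.6) with $B=y=B_1$, a sufficiently large constant. Then there are two possibilities.

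- We have $\mathcal N\gtrsim X^m/H\ge X^{m-2}$, which proves the proposition.
- We have $|S(sP)|\ge1/B_1$ for some $1\le s\le B_1H$. Then Lemma 4.1 and (4.3) give a model with $I\lesssim1$ and $MV\lesssim H$.

We may therefore assume that the supremum $\mu^*$ of the merits of all models satisfies
$$W_0\lesssim\mu^*\le X^2 .$$

**Step 2. Normalization.** Take a model of merit at least $\mu^*/2$. By John's theorem we may replace $E$ by an inscribed ellipsoid, losing a constant factor in merit. Put $\alpha=\sup_E|\Delta^{(1)}|$, so that $\alpha\le V$. We now replace $(r,E)$ by $(tr,tE)$ with a suitable $t\le1$, which leaves $I$ unchanged.

- If $\alpha^2\ge10V$, take $t=\alpha/(10V)$. On $tE$ the linear part of $\Delta$ has supremum $10t^2V\ge1$, and the quadratic part is bounded by $t^2V$. Replace $V$ by $11t^2V$.
- If $\alpha^2<10V$, take $t=1/(5\sqrt V)$. Then $|\Delta|\le1$ throughout $tE$. So (4.2) remains true if we replace $\Delta$ by any linear form with supremum $1$ on $tE$. Do so, and replace $V$ by $1$.

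In both cases the slack decreases by a factor of at most $25$. In coordinates in which the new $E$ is the unit ball, we have
$$\Delta(x)=\alpha x_1+\Delta^{(2)}(x),\qquad1\le\alpha\asymp V,\qquad\sup_E|\Delta^{(2)}|\le\alpha/10, \tag{4.7}$$
with a new value of $\alpha$. In particular $|\nabla\Delta|\asymp V$ on $E$.

Next consider the pairs $(q,\Gamma')$ such that $q$ divides $M$, $\Gamma'\subset\Gamma$ has finite index, and $Z\equiv0\pmod q$ on $\Gamma'$. Choose a pair maximizing $q\,[\Gamma:\Gamma']^{-1/R}$, and replace $(\Gamma,M,Z)$ by $(\Gamma',M/q,Z/q)$. The merit does not decrease. By maximality, the new model satisfies
$$q\mid M,\quad Z\equiv0\ (\mathrm{mod}\ q)\text{ on }\Gamma'\subset\Gamma\quad\Longrightarrow\quad[\Gamma:\Gamma']\ge q^R. \tag{4.8}$$

We keep this model from now on. It has $r^2\ge W\ge\mu\gtrsim\mu^*\gtrsim W_0$. Thus $r$ and $W$ are as large as we wish, and $I\le W^R$.

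Suppose that $W\ge r^{10\eta}$. Since $I\le r^{2R}$, (F1) and (4.1) give $\ell_i\ge r^{1-\eta}$ for $i\le\lceil m/2\rceil$. Lemma 4.3 with $q=1$ and $V'=V$ then finishes the proof. So we assume that $W<r^{10\eta}$. Then $I<r^{1/2}$, and the frame is regular.

**Step 3. The weights.** We claim that there are bumps $w$ and $\varphi$ such that
$$|\Pi(x)|\gtrsim1\ \text{ whenever }w(x)\varphi(\Delta(x))\ne0,\qquad \mathfrak J:=\frac{3V}{\operatorname{vol}E}\int w\,\varphi(\Delta)\,dx\gtrsim1. \tag{4.9}$$

Consider the quadric $\{(x,g):\Delta(x)=g\}$ in $\mathbb R^{m+1}$. Put $z_1=x_1-g/\alpha$ and $z'=(x_2,\dots,x_m,g)$. By (4.7), its equation has the form
$$z_1(1+\lambda(z))+Q(z')=0,$$
where the linear form $\lambda$ and the quadratic form $Q$ have bounded coefficients. The projective map $y=z/(1+\lambda(z))$ is uniformly bi-Lipschitz in a fixed neighbourhood of $0$. Its inverse is $z=y/(1-\lambda(y))$, and it turns the equation into $y_1=-Q(y')$.

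On the quadric, $(1-\lambda(y))^2\Pi(x)$ is therefore a polynomial of degree at most four in $y'$, equal to $1$ at the origin. By equivalence of norms, its modulus is at least $1/2$ on a ball of radius $\gtrsim1$ inside any fixed neighbourhood of $0$.

This gives a point $(x^*,g^*)$ of the quadric with $|x^*|,|g^*|\le1/2$, and a number $\theta\le1/2$ with $\theta\gtrsim1$, such that $|\Pi(x)|\gtrsim1$ whenever $|x-x^*|\le\theta$ and $|\Delta(x)-g^*|\le\theta$. Take bumps of radius $\theta$ centred at $x^*$ and $g^*$. The bound for $\mathfrak J$ follows from $\Delta(x^*)=g^*$ and (4.7), on using $\Delta$ as a coordinate in place of $x_1$.

**Step 4. The minor frequencies.** Put
$$T=3MV,\qquad F=Z/M+\Delta/T .$$
For $x\in\Gamma\cap E$, the inequality $\|F(x)\|\le1/T$ forces $Z(x)\equiv0\pmod M$ and $|\Delta(x)|\le1$. So $(F,T)$ controls $P$. By (4.9), every nonzero point contributing to (4.4) is good.

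The pair $(F,T)$ is sparse above $B_0=W^R$. Otherwise Lemma 4.2 would give a model of merit $\gtrsim W^{R/8}\mu^*$, contrary to the definition of $\mu^*$. By (4.6), the frequencies which do not satisfy both of the conditions
$$|s|\le TW^{1/2},\qquad|S(sF)|\ge W^{-R} \tag{4.10}$$
contribute $O(1/W)$ to $\sum_s|\hat\varphi(s/T)S(sF)|$.

Let $q(s)=M/\gcd(s,M)$. Call $s$ *major* if
$$q(s)\le r^{1/10}\quad\text{and}\quad|s|\le Mr^{1/10}.$$
Suppose that some $s$ satisfies (4.10) and is not major. Lemma 4.1 gives $sF=Z'+D$ on a subframe $(\Gamma',E')$ of deficiency $O(W^{8R})$. Take $v_i,\ell_i$ from (F1) for this subframe. By (4.1),
$$\ell_i\ge rW^{-1/20}\ge r^{1-\eta}\qquad\text{for }i\le\lceil m/2\rceil .$$
The quadratic
$$Y=MZ'-sZ=\frac{s\Delta}{3V}-MD$$
is integer-valued on $\Gamma'$. On $E'$ it is $O(|s|+M)=O(r^2W^{-1/2})$. For $i,l\le\lceil m/2\rceil$, the integer $Y[v_i,v_l]$ is thus $O(W^{-2/5})$, and so it is zero.

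The two expressions for $Y$, together with $|\Delta|\le V$ on $E'$, now give
$$Z[v_i,v_l]\equiv0\ (\mathrm{mod}\ q(s)),\qquad|\Delta[v_i,v_l]|\lesssim\frac{V'}{\ell_i\ell_l},$$
where $V'=\max\{1,V\min(1,M/|s|)\}$. If $q(s)>r^{1/10}$, then $MV'/q(s)\le r^{2-1/10}$. If $|s|>Mr^{1/10}$, then
$$MV'\le r^{-1/10}\max\{|s|,MV\}\le r^{2-1/10}.$$
In both cases Lemma 4.3 finishes the proof. We may therefore assume that every $s$ satisfying (4.10) is major.

**Step 5. The major frequencies.** Let $q=q(s)$. The function $e(sZ/M)$ on $\Gamma$ is periodic under $2q\Gamma$. Denote its mean by $G(s)$, and put
$$J(s)=\frac1{\operatorname{vol}E}\int w(x)\,e(s\Delta(x)/T)\,dx .$$
For major $s$, the derivatives of $w\,e(s\Delta/T)$ of any fixed order $j$ are $O(r^{j/10})$. The nonzero vectors of $(2q\Gamma)^*$ have length $\gtrsim r^{2/5}$. Poisson summation on each coset of $2q\Gamma$ therefore gives
$$S(sF)=G(s)J(s)+O(r^{-10}).$$
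By (4.7) and integration by parts, $|J(s)|\lesssim(1+|s|/M)^{-200}$. Since $M\le r^2$, the major frequencies contribute
$$\sum_{\substack{a\bmod M\\ q(a)\le r^{1/10}}}G(a)\sum_{s\equiv a\ (\mathrm{mod}\ M)}\hat\varphi(s/T)J(s)+O(r^{-1}).$$
For $|u|\le V$, Poisson summation gives
$$\sum_{s\equiv a\ (\mathrm{mod}\ M)}\hat\varphi(s/T)e(su/T)=3V\sum_{j\in\mathbb Z}\varphi(u+3Vj)\,e(-aj/M)=3V\varphi(u).$$
Hence the inner sum above equals $\mathfrak J$ for every $a$.

It remains to bound $G(a)$. With $q=q(a)$, let
$$\Gamma_0=\{y\in\Gamma:\ Z[x,y]\equiv0\ (\mathrm{mod}\ q)\text{ for all }x\in\Gamma\}.$$
Squaring shows that $|G(a)|^2$ equals $[\Gamma:\Gamma_0]^{-1}$ times the mean of $e(aZ/M)$ over $\Gamma_0$. On $\Gamma_0$ this function is a character. So either $G(a)=0$, or $Z\equiv0\pmod q$ on $\Gamma_0$. By (4.8), we have $|G(a)|\le q^{-R/2}$ in both cases. Consequently,
$$\sum_{a\not\equiv0}|G(a)|\le\sum_{q\ge2}q^{1-R/2}<\frac12,\qquad G(0)=1 .$$

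Inserting these estimates in (4.4) and using (4.9), we obtain
$$\mathcal N\ge\frac NT\Big(\frac{\mathfrak J}2-O(W^{-1}+r^{-1})\Big)\gtrsim\frac{r^m}{IT}\ge r^{m-3}.$$
As $r$ is large, $E$ contains at least $r^2$ good points. □

### 4.5. From Proposition 4.1 to Theorem 3.1

The constant $W_0$ is now fixed. Choose a prime $p\asymp K$ which exceeds both $2K$ and a large constant. For a small $c_1=c_1(m)$, there are at most $p/2$ nonzero integer vectors of norm below $c_1p^{1/m}$, and none of them vanishes modulo $p$. So for at least half of the linear forms $\omega$ modulo $p$, the kernel of $\omega$ contains no such vector.

Such a kernel has index at most $p$ in $\mathbb Z^m$. By Minkowski's second theorem, it contains independent vectors $v_1,\dots,v_m$ of norm $O(p^{1/m})$. Apply Proposition 4.1 to $P(\sum y_iv_i)$ and $\Pi(\sum y_iv_i)$. For some $1\le r\lesssim H^{1/2}$, the kernel then contains at least $r^2$ good points of norm $O(rp^{1/m})$.

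If $r^2\ge p$ for one of these forms, we are done. Otherwise all the points obtained have norm $O(p^{1/2+1/m})$, which is less than $p$. Each of them then lies in the kernel of a proportion $1/p$ of all forms. Hence there are at least $p/2\ge K$ of them. Their norms are $O(K^{1/m}H^{1/2})$, as required. □

## Appendix. Proof of the lower bound in Theorem 3.3

Let $0\le\chi\le1$ be smooth, equal to $1$ for $|x|\le1/2$ and to $0$ for $|x|\ge1$. If $h_n<1$, put $h=Ah_n$ with a large constant $A$. If $h_n=1$, put $h=2\sqrt m$. Let $\rho=c\psi_n$, where $c>0$ is small and is chosen after $A$. Define
$$g_0(x)=\frac{\tau|x|^2}{4h^2}-\rho,\qquad g_1(x)=g_0(x)+2\rho\,\chi(x/h).$$
Then $g_0(0)=-\rho$ and $g_1(0)=\rho$. For large $n$ we also have $\rho<\tau/2$.

Both edges belong to $\Sigma(\gamma,L)$. Indeed, their first and second derivatives are $O(\tau/h^2+\tau/h)$. This is at most $1$ for large $A$ and $n$, because $\tau=O(h_n^2)$ and $\tau\to0$. The function $g_0$ is quadratic. If $h_n=1$, then $\chi(x/h)=1$ on the base of the cube, so $g_1$ is quadratic too. If $h_n<1$, then $\psi_n=Lh_n^\gamma$, and the Hölder constant of $\nabla^2g_1$ is $O(\rho h^{-\gamma})\le L$.

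Let $(x,t)$ be a design point at which the two images differ. Then $|x|<h$ and
$$-\tau<g_0(x)<t\le g_1(x)<\tau .$$
Hence $t=0$ and $|x|<2h\sqrt{\rho/\tau}$. The number $k$ of such points satisfies
$$k\le\Big(1+\frac{4h}\delta\sqrt{\frac\rho\tau}\Big)^m=\Big(1+4\sqrt c\,\frac h{h_n}(\log n)^{1/m}\Big)^m\le\sigma^2\log n$$
for small $c$ and large $n$.

Let $\Phi$ be the standard normal distribution function. By the Neyman–Pearson lemma, every estimator of $f(0)$ errs under one of the two edges with probability at least
$$\Phi\big(-\sqrt k/(2\sigma)\big)\ge\Phi\big(-\tfrac12\sqrt{\log n}\big)>n^{-2}.$$
Therefore $\rho_n^*\ge c\psi_n$. □
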